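# How Powerful Are Locally Private Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Graph Neural Network (GNN) is trained under Local Differential Privacy (LDP), each training example is spread over many users, and nobody can evaluate the loss on it. The classical equivalence between local privacy and statistical queries therefore does not apply. We characterize the classes of GNN classifiers that can be trained, for all data distributions, from polynomially many labeled nodes. Our main theorem shows that every classifier in such a class is exactly a sum of functions of logarithmically many nodes. This holds for every architecture, constant privacy budget, and interactive protocol. For bounded feature alphabets the condition is also sufficient, and one round of randomized response is enough. For high-dimensional features, we show that one-round protocols train precisely the classes with a low-order random-feature representation, and we relate interactive protocols to statistical queries of product form. Finally, we determine how finely a private learner can resolve a sum over $k$ neighbors. Max aggregation needs $\exp(\Theta(k^{1/3}))$ labeled nodes, a thresholded sum can need $\exp(\Theta(k))$, and the dependence on $k$ disappears for Lipschitz readouts once the sum is divided by $\sqrt k$.

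## 1 Introduction

Sajadmanesh and Gatica-Perez [1] introduced a setting in which a server knows a graph while the nodes keep their features and labels private. In their method, LPGNN, each node perturbs its data once. The server averages the reports over neighborhoods and trains a GNN of its choice. They prove privacy and bound the error of the first aggregation step, and they assess the trained models experimentally.

**Problem and motivation.** Their work leaves open which GNNs can be trained in this setting by any method. We call a class *trainable* if the server can match its best model, up to error $\alpha$, using a number of labeled nodes polynomial in $1/\alpha$ and in the size $N$ of the problem. A trusted server can train every class [2]. If each example belongs to a single user, local protocols have essentially the power of statistical queries [2]. We seek the corresponding theory for graphs. We also ask whether two choices in LPGNN, perturbing once and averaging first, lose anything.

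**Challenges.** A prediction depends on the features of many users. Debiasing an interaction among $q$ of them multiplies the variance by $2^{\Theta(q)}$, but this does not give a lower bound. The interaction may affect the risk by only $2^{-q}$, in which case the variance is polynomial in the required accuracy. Moreover, a protocol can use biased estimators and query the nodes adaptively. It can also exploit averaging, which makes some functions of very many nodes easy to estimate.

**Contributions.** Define the *order* of a model as the least $q$ for which it is a sum of functions of at most $q$ nodes.

1. Every trainable class of classifiers has order $O(\log N)$ (Theorem 3.2). The proof rests on a new result about polynomials: if the expansion of a polynomial is sparse around every vertex of the cube, then its degree is small (Theorem 3.4).
2. For bounded feature alphabets, order $O(\log N)$ characterizes trainability (Corollary 3.3). Neither interaction nor a larger constant budget makes any further class trainable.
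3. For arbitrary features, we characterize one-round trainability and give a graph version of the statistical query theorem (Theorems 3.5 and 3.6).
4. For models with soft outputs on binary features, we find the smoothness an aggregator needs in order to be trained (Theorem 3.7). Among other consequences, the $1/(\epsilon\sqrt k)$ averaging error of LPGNN can be improved during training by a factor of $\sqrt{\log n}$ and no more, for $n$ labeled nodes of sufficiently large degree $k$ (Corollary 4.3).

**Paper organization.** Section 2 gives the model. Section 3 states the algorithm and the characterizations, and Section 4 applies them to standard aggregators. Section 5 discusses earlier work and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

**Problem definition.** Features lie in a finite set $\mathcal X$ with $2\le|\mathcal X|\le2^d$. An *example* $(x,y)\in\mathcal X^k\times\{\pm1\}$ consists of the label of a node and the features of the $k$ nodes in its receptive field. These features belong to $k$ different users. A *model* is a function $h:\mathcal X^k\to[-1,1]$, and a *classifier* is a model with values in $\{\pm1\}$. For a distribution $\mathcal D$ on examples, let
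$$\operatorname{cor}_{\mathcal D}(h)=\mathbb E[y\,h(x)],\qquad \operatorname{err}_{\mathcal D}(h)=\tfrac12\big(1-\operatorname{cor}_{\mathcal D}(h)\big).$$

All classes $\mathcal H$ are finite and closed under $h\mapsto-h$, which for a GNN means flipping the sign of the last layer. A protocol *trains $\mathcal H$ to accuracy $\alpha$* from $n$ independent examples if, for every $\mathcal D$, it returns a model $\hat h$ with
$$\mathbb E\operatorname{err}_{\mathcal D}(\hat h)\le\min_{h\in\mathcal H}\operatorname{err}_{\mathcal D}(h)+\alpha.$$
The output need not lie in $\mathcal H$. As usual in private learning, it is judged on true features.

Fix a size parameter $N\ge\max(2,k,d,\log|\mathcal H|)$. The class is *$C$-trainable* if $(N/\alpha)^C$ examples suffice for every $\alpha\le1/4$. A family of classes is *trainable* if a single $C$ works for all of them.

Independent examples correspond to labeled nodes with disjoint receptive fields. The positive results also apply to one graph with fixed data. Suppose it has $n'$ labeled nodes and each field meets at most $\Delta$ fields. Then $n$ uniformly sampled nodes give independent examples from the empirical distribution, and their fields are disjoint with probability at least $1-n^2\Delta/n'$.

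**Graph Neural Networks.** On a receptive field of a given shape, a GNN of any depth or width is a model in the above sense. We use the following measure of its complexity.

**Definition 2.1.** The *order* $\operatorname{ord}(h)$ is the least $q$ such that $h$ is a sum of real functions, each depending on at most $q$ of $x_1,\dots,x_k$. The order of a class is the largest order of its members.

Fix $a\in\mathcal X^k$, and let $x^T$ agree with $x$ on $T\subseteq[k]$ and with $a$ elsewhere. Möbius inversion gives
$$h(x)=\sum_{S\subseteq[k]}\nabla_Sh(a;x),\qquad \nabla_Sh(a;x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}h(x^T).\tag{1}$$
Call $S$ *active at $a$* if $\nabla_Sh(a;x)\ne0$ for some $x$. The term indexed by $S$ depends only on the nodes in $S$, and $\nabla_S$ annihilates any function that ignores a node of $S$. Hence, for every $a$, the order is the largest size of an active set. For $\mathcal X=\{0,1\}$ it is the multilinear degree.

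**Local Differential Privacy.** A protocol may use public coins and any number of rounds. For simplicity, coins and messages range over finite sets.

**Definition 2.2.** A protocol is *$\epsilon$-LDP* if changing one user's feature changes the probability of any transcript by a factor of at most $e^\epsilon$. It is *one-shot* if each user sends one message about its feature, depending only on that feature and on public and private coins.

Our protocols spend a further $\epsilon$ on each label, as in [1]. Our lower bounds hold even when the labels are public.

Write $\rho=\tanh(\epsilon/2)$ and $\kappa=(e^\epsilon-1)(1-e^{-\epsilon})$. The *1-bit mechanism* [10] reports a value $v\in[-1,1]$ as a random sign with mean $\rho v$. For $v=\pm1$ this is *randomized response*. Logarithms are natural.

## 3 Proposed Method and Its Limits

### 3.1 Training of low-order models

The expected output of an order-$q$ model is a polynomial of degree at most $q$ in the noise level. The server can therefore add more noise to the reports and extrapolate back to zero noise, as in simulation–extrapolation [9]. This takes $q+1$ forward passes per example and model, and treats the architecture as a black box.

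> **Algorithm 1: Training by Noise Extrapolation**
>
> **Input:** class $\mathcal H$; order bound $q\ge1$; budget $\epsilon$. Let $r=(e^\epsilon-1)/(e^\epsilon+|\mathcal X|-1)$.
>
> **Node-side:**
> 1. Report the true feature with probability $r$, and a uniform element of $\mathcal X$ otherwise.
> 2. Report the label, if any, as $y'$ by randomized response.
>
> **Server-side:**
>
> 3. For $i=0,\dots,q$, let $\lambda_i=(1+\cos(i\pi/q))/2$. Let $w_i$ be the value at $1/r$ of the $i$-th Lagrange polynomial for these points.
> 4. For each example and each $i$, form $z^{(i)}$ by keeping each reported feature with probability $\lambda_i$ and redrawing it uniformly otherwise.
> 5. Return the $h\in\mathcal H$ that maximizes the average of $(y'/\rho)\sum_iw_ih(z^{(i)})$.

**Proposition 3.1.** *Algorithm 1 is one-shot and $\epsilon$-LDP. If $\operatorname{ord}(\mathcal H)\le q$, it trains $\mathcal H$ to accuracy $(4/r)^{q+1}\sqrt{2\log(2|\mathcal H|)/n}$.*

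### 3.2 Necessity of low order

Our main result is the converse.

**Theorem 3.2.** *For every $\epsilon>0$ and $C\ge1$ there is a constant $A=A(\epsilon,C)$ with the following property. If a class $\mathcal H$ of classifiers, on any feature space, is $C$-trainable by interactive $\epsilon$-LDP protocols, then $\operatorname{ord}(\mathcal H)\le A\log N$.*

Together with Proposition 3.1, this settles the case of categorical features.

**Corollary 3.3.** *For a family of classes of classifiers with $|\mathcal X|$ bounded, the following are equivalent:*

1. *It is trainable by interactive $\epsilon$-LDP protocols for some constant $\epsilon$.*
2. *It is trainable by Algorithm 1 for every constant $\epsilon$.*
3. *Its order is $O(\log N)$.*

The theorem needs hard outputs. The soft model $\cos((x_1+\dots+x_k)/\sqrt k)$ on bits has order at least $k-1$, yet it has an unbiased private estimator of bounded variance (see Eq. (6) in the appendix).

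The proof first shows that a trainable classifier has few active sets of each size, at every point. The bound grows exponentially with the size, so it does not directly exclude a large active set. The next theorem does, by comparing the expansions at different points.

**Theorem 3.4.** *Let $f:\{0,1\}^k\to\mathbb R$, $0<p\le1$ and $B\ge1$. Suppose that $\sum_{S\text{ active at }a}p^{|S|}\le B$ for every $a\in\{0,1\}^k$. Then*
$$\deg f\le\frac{1+4/p}{\log(1+p^{1+4/p})}\,\log B.$$

### 3.3 Learning with high-dimensional features

For large $\mathcal X$, low order is necessary but not sufficient: parities are hard already for $k=1$ [2]. We first treat one-shot protocols, which include LPGNN.

A *product representation* of $\mathcal H$ with order $q$, weight $W$ and error $\eta$ consists of a random seed $\omega$, maps $\phi_u^\omega:\mathcal X\to[-1,1]$ shared by the whole class, and coefficients $w_S(h,\omega)$. It must satisfy, for all $h$, $\omega$ and $x$,
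$$\sum_{|S|\le q}|w_S(h,\omega)|\le W,\qquad \Big|h(x)-\mathbb E_\omega\sum_{|S|\le q}w_S(h,\omega)\prod_{u\in S}\phi_u^\omega(x_u)\Big|\le\eta.$$

**Theorem 3.5.** *Fix $\epsilon>0$. A family of classes of classifiers is trainable by one-shot $\epsilon$-LDP protocols if and only if, for every $\eta\le1/4$, it has product representations with error $\eta$, order $O(\log N)$ and weight $(N/\eta)^{O(1)}$.*

So whatever a one-shot protocol can train is contained, up to small error, in a linear model over fixed random features that each involve few nodes.

For interactive protocols, we use *product queries*. A product query of order $q$ and tolerance $\delta$ asks for $\mathbb E_{\mathcal D}[\phi_0(y)\prod_{u\in S}\phi_u(x_u)]$ within $\delta$. Here $|S|\le q$ and all factors take values in $[-1,1]$.

**Theorem 3.6.** *Let $\mathcal H$ be a class of classifiers that is $C$-trainable by interactive $\epsilon$-LDP protocols. Put $q=\operatorname{ord}(\mathcal H)$ and $K=\sum_{j\le q}\binom kj$. Then $\mathcal H$ can be learned to accuracy $\alpha$ from $(KN/\alpha)^{A'}$ adaptive product queries of order $q$ and tolerance $(\alpha/KN)^{A'}$, where $A'=A'(\epsilon,C)$.*

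*Conversely, an $\epsilon$-LDP protocol can answer $m$ adaptive product queries of order $q$ and tolerance $\delta$, with probability $1-\alpha$, from $O(m\rho^{-2q-2}\delta^{-2}\log(m/\alpha))$ examples.*

A polynomial dependence on $K$ is unavoidable. Parities of at most $\log k$ nodes are trainable by Proposition 3.1, but need $K^{\Omega(1)}$ statistical queries or tolerance $K^{-\Omega(1)}$ [19]. For permutation-invariant classes, $K$ is itself polynomial (Corollary 4.1).

### 3.4 Aggregation with soft outputs

We now quantify what averaging achieves. Let $\mathcal X=\{0,1\}$. A permutation-invariant model is then a function $f:\{0,\dots,k\}\to[-1,1]$ of the number of ones. This covers any aggregator followed by any readout.

Assume $\epsilon\le1$, $n\ge3$ and $b:=\log n\le\epsilon^2k$. Define
$$s_j=\left(\frac{\epsilon^2b}{k}+\frac{\epsilon\,b^{3/2}}{\sqrt k\,\min(j+1,k-j)}\right)^{1/2},\qquad 0\le j<k.\tag{2}$$
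Call a function $g$ *$M$-smooth* if $|g(j+1)-g(j)|\le Ms_j$ for all $j$.

**Theorem 3.7.** *The following hold with absolute constants.*

*(a) If an interactive $\epsilon$-LDP protocol trains $\{\pm f\}$ to accuracy $\alpha$ from $n$ examples, then $f$ is uniformly within $2\alpha$ of an $O(\|f\|_\infty+\alpha+1/n)$-smooth function.*

*(b) If $f$ is uniformly within $\eta$ of an $M$-smooth function, then randomized response trains $\{\pm f\}$ to accuracy $\eta+O(M+n^{-1/4}/\epsilon)$ from $n$ examples.*

Thus $1/s_j$ is the resolution at which a private learner can see counts near $j$. In the middle of the range it is about $\sqrt{k/\log n}/\epsilon$, and it becomes finer toward $0$ and $k$.

## 4 Application to Standard Aggregators

**Analyzing the receptive field.** A nonconstant permutation-invariant classifier has order at least $k/3$. The characterization then takes a simple form.

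**Corollary 4.1.** *Fix $\epsilon>0$. A family of classes of nonconstant permutation-invariant classifiers, on any feature space, is trainable under interactive $\epsilon$-LDP if and only if both of the following hold: $k=O(\log N)$, and the family is learnable from polynomially many product queries of inverse-polynomial tolerance.*

**Analyzing the aggregator.** Fix $\epsilon\le1$ and $\alpha\le1/4$. Let $n^*(f)$ be the least $n\ge3$ from which some $\epsilon$-LDP protocol trains $\{\pm f\}$ to accuracy $\alpha$. If each example belonged to one user, $n^*$ would be a constant.

**Corollary 4.2.** *The following hold with constants depending on $\epsilon$ and $\alpha$.*

*(a) Let $f:\{0,\dots,k\}\to\{\pm1\}$ be nonconstant, and let $t$ be the largest value of $\min(j+1,k-j)$ with $f(j)\ne f(j+1)$. Then $\log n^*(f)=\Theta(k^{1/3}t^{2/3})$.*

*(b) Let $f(j)$ be $(j-k/2)/k^\gamma$ clipped to $[-1,1]$, for a fixed $\gamma\in[0,1]$. Then $\log n^*(f)=\Theta(\max(1,k^{1-2\gamma}))$.*

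| Aggregator and readout | Labeled nodes needed |
|---|---|
| Mean, Lipschitz readout | $O(1)$ |
| Sum divided by $\sqrt k$, Lipschitz readout | $O(1)$ |
| Max | $\exp(\Theta(k^{1/3}))$ |
| Sum thresholded at $t\le k/2$ | $\exp(\Theta(k^{1/3}t^{2/3}))$ |
| Majority | $\exp(\Theta(k))$ |

**Analyzing the averaging step.** LPGNN feeds a noisy neighborhood mean into the readout. For scalar features this causes an error of order $1/(\epsilon\sqrt k)$. One might hope that enough labeled nodes would remove this error from training. At large degree they barely reduce it.

**Corollary 4.3.** *Let $\epsilon\le1$ and $C_0\epsilon^{-2}\log n\le k\le n^{1/3}$, for a large absolute constant $C_0$. In the worst case over models $f$ that are 1-Lipschitz functions of the mean $j/k$, the best accuracy for training $\{\pm f\}$ under $\epsilon$-LDP is $\Theta\big(1/(\epsilon\sqrt{k\log n})\big)$.*

**Investigating weaker goals.** The limits persist if we ask only for constant accuracy, or if the labels are noiseless. In the next two results $\epsilon\le1$ is fixed.

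**Corollary 4.4.** *If $h$ is any classifier and an $\epsilon$-LDP protocol trains $\{\pm h\}$ to accuracy $1/4$ from $n\ge3$ examples, then $\operatorname{ord}(h)=O(\log^6n)$.*

**Corollary 4.5.** *Let $h$ be the two-layer max-aggregation classifier on a $k$-ary tree that tests whether every child of the root has a child with feature 1. Training $\{\pm h\}$ to accuracy $1/4$ needs $\exp(\Omega(k^{1/3}))$ examples, even if one of the two classifiers is promised to have zero error.*

## 5 Related Work

**Graph neural networks.** Xu et al. [20] compare aggregators by expressive power and find the sum to be the strongest. Corollary 4.2 shows that the unnormalized sum is also the most expensive under local privacy.

**Local differential privacy.** The equivalence with statistical queries is due to Kasiviswanathan et al. [2]. Edmonds, Nikolov and Ullman [4] characterize non-interactive agnostic learning by a factorization norm. Both concern examples held by one user. Theorems 3.5 and 3.6 are their counterparts on graphs, and the new ingredient is the control of order and sparsity when $k$ is large. The multiplicative-weights step in Theorem 3.6 follows Feldman [18]. Kairouz, Oh and Viswanath [3] proved that randomized response simulates all protocols on one-bit inputs (our Lemma A.1). Amorino and Gloter [7] derive rates for covariance and density estimation when components are privatized separately. Chua et al. [24] obtain tight bounds for convex optimization when only labels are private.

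**Noisy data and Boolean functions.** The closest lower bounds come from population recovery. De, O'Donnell and Servedio [5] and Polyanskiy, Suresh and Wu [6] found the exponent $k^{1/3}$ for estimating the probability of one string from noisy samples. This is essentially the max row of our table, and Lemma A.2 uses the same kind of duality. Our results cover every aggregator and every classifier. Bshouty, Jackson and Tamon [8] study attribute noise under the uniform distribution.

Corollary 4.2(a) parallels Paturi's theorem on approximate degree [17], and Lemma A.4 is the commutator argument of Aaronson et al. [16]. The proof of Theorem 3.4 uses a weighted form of a bound of Karpinski and Luby [11]. Its final count is modeled on the junta bounds of Simon [12] and of Nisan and Szegedy [13]. Corollary 4.4 uses Huang's sensitivity theorem [15].

**Privacy-preserving GNN models.** Work following [1] also protects edges [21], reconstructs features and labels from neighborhoods [22], or personalizes privacy [23]. These papers propose mechanisms. We are not aware of an earlier characterization of what all such mechanisms can train.

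## 6 Conclusion

Under local privacy, a class of GNN classifiers can be trained from polynomially many nodes only if its order is logarithmic. For categorical features, perturbing once reaches this limit. Large neighborhoods are usable through soft functions that vary slowly in the neighborhood sum, which supports the averaging-first design of LPGNN.

Our results concern worst-case distributions and do not address running time. The constant $A$ in Theorem 3.2 grows very quickly with $C$. We also have not determined the best exponent in Corollary 4.4: max aggregation shows that it is at least 3, and we prove that it is at most 6.

## References

1. S. Sajadmanesh, D. Gatica-Perez. Locally private graph neural networks. CCS 2021.
2. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
3. P. Kairouz, S. Oh, P. Viswanath. Secure multi-party differential privacy. NeurIPS 2015.
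4. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
5. A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. Theory of Computing, 2020.
6. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.
7. C. Amorino, A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. Ann. Statist., 2025.
8. N. Bshouty, J. Jackson, C. Tamon. Uniform-distribution attribute noise learnability. Inform. Comput., 2003.
9. J. Cook, L. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA, 1994.
10. B. Ding, J. Kulkarni, S. Yekhanin. Collecting telemetry data privately. NeurIPS 2017.
11. M. Karpinski, M. Luby. Approximating the number of zeroes of a GF[2] polynomial. J. Algorithms, 1993.
12. H.-U. Simon. A tight Ω(log log n)-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. FCT 1983.
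13. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
14. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
15. H. Huang. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. Ann. Math., 2019.
16. S. Aaronson, S. Ben-David, R. Kothari, S. Rao, A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. STOC 2021.
17. R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. STOC 1992.
18. V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
19. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
20. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.
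21. W. Lin, B. Li, C. Wang. Towards private learning on decentralized graphs with local differential privacy. arXiv:2201.09398.
22. K. Bhaila, W. Huang, Y. Wu, X. Wu. Local differential privacy in graph neural networks: a reconstruction approach. arXiv:2309.08569.
23. L. He et al. Towards personalized differentially private learning for decentralized local graphs. arXiv:2607.04777.
24. L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200.
25. R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

## A Deferred Theoretical Arguments

We use three classical facts from approximation theory [25].

- **Chebyshev.** A polynomial of degree at most $D$ that is bounded by 1 on $[-1,1]$ is bounded by $(|z|+\sqrt{z^2-1})^D$ at real $z$ with $|z|\ge1$.
- **Bernstein.** A trigonometric polynomial $g$ with frequencies in $[-\Omega,\Omega]$ satisfies $\|g'\|_\infty\le\Omega\|g\|_\infty$.
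- **Jackson.** An even, $2\pi$-periodic, $L$-Lipschitz function bounded by 1 is uniformly within $O(L/(D+1))$ of a cosine polynomial of degree at most $D$ that is bounded by 1.

### A.1 Proposition 3.1

*Proof.* The likelihood ratio of a report is at most $1+r|\mathcal X|/(1-r)=e^\epsilon$.

Let $P_x(\lambda)$ be the expectation of $h$ when each coordinate of $x$ is kept with probability $\lambda$ and otherwise redrawn uniformly. This is a polynomial of degree at most $q$, and $P_x(1)=h(x)$. Hence
$$\mathbb E\sum_iw_ih(z^{(i)})=\sum_iw_iP_x(r\lambda_i)=h(x),$$
and the score in step 5 has mean $\operatorname{cor}_{\mathcal D}(h)$.

The weights $w_i$ alternate in sign, and the Chebyshev polynomial $\mathsf T_q(2\lambda-1)$ equals $(-1)^i$ at $\lambda_i$. So $\sum_i|w_i|=\mathsf T_q(2/r-1)\le(4/r)^q$. Since $\rho\ge r$, each score is bounded by $(4/r)^{q+1}$. The excess error is at most the largest deviation of an average score from its mean, and Hoeffding's maximal inequality gives the claim. ∎

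### A.2 Theorem 3.4

*Proof.* Let $\theta=p/4$. For a multilinear polynomial $F$ in bits $t_1,\dots,t_m$, let $w(F)$ be the sum of $p^{|U|}$ over the monomials $\prod_{i\in U}t_i$ with nonzero coefficient. Let $\pi(F)=\Pr[F(t)\ne0]$, where the $t_i$ are independent Bernoulli($\theta$) bits.

*Step 1: if $F(0)\ne0$, then $\pi(F)\ge1/w(F)$.* We use induction on $m$; the case $m=0$ is trivial. Write $F=F_0+t_mF'$ and $F_1=F_0+F'$, and put $w_0=w(F_0)$ and $w'=w(F')$. Then
$$w(F)=w_0+pw',\qquad\pi(F)=(1-\theta)\pi(F_0)+\theta\pi(F_1).$$
If $F_1(0)\ne0$, induction and convexity give
$$\pi(F)\ge\frac{1-\theta}{w_0}+\frac{\theta}{w_0+w'}\ge\frac1{w_0+\theta w'}\ge\frac1{w(F)}.$$
Otherwise $F'(0)\ne0$, so $\pi(F_0)+\pi(F_1)\ge\pi(F')\ge1/w'$. By Cauchy–Schwarz,
$$\pi(F)\ge\frac{1-2\theta}{w_0}+\frac\theta{w'}\ge\frac{(1-\theta)^2}{(1-2\theta)w_0+\theta w'}\ge\frac1{w_0+4\theta w'}=\frac1{w(F)}.$$

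*Step 2: a set that is active somewhere is active at many points.* Write $\nabla_Sf(a)=\nabla_Sf(a;\bar a)$, where $\bar a$ is the complement of $a$. Let $Z_S=\{a:\nabla_Sf(a)\ne0\}$, which is the set of points where $S$ is active. Let $\mu_S$ be its density in the cube, and suppose $\mu_S>0$.

For $a\in Z_S$, consider $F(t)=\nabla_Sf(a\oplus t)$, with $t$ supported outside $S$. The coefficient of the monomial $U$ in $F$ is $\nabla_{S\cup U}f(a)$, so $w(F)\le Bp^{-|S|}$. Flipping a bit of $a$ inside $S$ only changes the sign of $\nabla_Sf(a)$. By Step 1, flipping every bit of $a$ independently with probability $\theta$ therefore stays in $Z_S$ with probability at least $p^{|S|}/B$.

The small-set expansion theorem [14, Section 9.5] says that, for a uniform $a\in Z_S$, this probability is at most $\mu_S^{\theta/(1-\theta)}\le\mu_S^\theta$. Hence
$$\mu_S\ge\big(p^{|S|}/B\big)^{4/p}.$$

*Step 3: averaging.* We may assume $f\not\equiv0$. Let $S^*$ be a monomial of $f$ of size $D=\deg f$. Every $S\subseteq S^*$ has $\mu_S>0$, since otherwise $\nabla_{S^*}f$ would vanish identically. Averaging the hypothesis over $a$ gives
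$$B\ge\sum_{S\subseteq S^*}p^{|S|}\mu_S\ge B^{-4/p}\big(1+p^{1+4/p}\big)^D.$$
Taking logarithms finishes the proof. ∎

### A.3 Theorem 3.2

In all lower bounds, the transcript $\tau$ includes the labels and the public coins. Users have independent private coins. So, given the labels, the probability of a possible transcript factors over the users $w$:
$$\Pr[\tau\mid\mathbf x]=\prod_wp_w(\tau,x_w),\qquad p_w(\tau,a)\le e^\epsilon p_w(\tau,a')\quad\text{for all }a,a'.\tag{3}$$

**Lemma A.1** ([3]). *If each user's feature is restricted to two values, the transcript can be simulated from the labels and one randomized response per user.*

*Proof.* Call the two values $\pm1$, and set
$$\tilde p_w(\tau,z)=\frac{p_w(\tau,1)+p_w(\tau,-1)}2+z\,\frac{p_w(\tau,1)-p_w(\tau,-1)}{2\rho}.$$
This is nonnegative by (3). Its expectation over the randomized response $z$ to $x_w$ is $p_w(\tau,x_w)$. Thus $\sum_\tau\prod_w\tilde p_w(\tau,z_w)$ has expectation 1 for every input. The randomized response matrix is invertible, so this sum is identically 1. The simulator outputs $\tau$ with probability $\prod_w\tilde p_w(\tau,z_w)$. ∎

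For a distribution $\mathcal P$ on examples, let $\bar{\mathcal P}$ be the same distribution with labels flipped. Let $\mathrm{TV}(\mathcal P,\mathcal P')$ be the total variation distance between the *transcripts* under $\mathcal P$ and $\mathcal P'$. If a protocol trains $\{\pm h\}$ to accuracy $\alpha$, then
$$\mathrm{TV}(\mathcal P,\bar{\mathcal P})\ge|\operatorname{cor}_{\mathcal P}(h)|-2\alpha.\tag{4}$$
Indeed, $\operatorname{cor}_{\mathcal P}(\hat h)$ lies in $[-1,1]$. Its mean is at least the right side of (4) under $\mathcal P$, and at most its negative under $\bar{\mathcal P}$. Note that a protocol that trains $\mathcal H$ also trains $\{\pm h\}$ for each $h\in\mathcal H$.

A *one-shot channel* $\Lambda$ maps $x\in\mathcal X^k$ to $Z=(\omega,Z_1,\dots,Z_k)$. Here $\omega$ is a public coin, and given $\omega$ the $Z_u\sim Q_u^\omega(\cdot\mid x_u)$ are independent $\epsilon$-LDP reports. Write $\Lambda^*G(x)=\mathbb E_{Z\sim\Lambda(x)}G(Z)$.

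**Lemma A.2.** *Suppose a one-shot protocol trains $\mathcal H$ to accuracy $\alpha$ from $n$ examples. Then there is a one-shot channel $\Lambda$ such that every $h\in\mathcal H$ has a function $G$ with $\|G\|_\infty\le n$ and $\|\Lambda^*G-h\|_\infty\le2\alpha$. If the protocol uses randomized response, so does $\Lambda$.*

*Proof.* Let $\Lambda$ draw the public coins and a uniform index $i\le n$, and apply the randomizers of example $i$. Take a signed measure $\psi$ on $\mathcal X^k$ with $\|\psi\|_1=1$. Let $\mathcal P$ draw $x\sim|\psi|$ and set $y=\operatorname{sign}\psi(x)$.

Given the coins, the reports and labels of different examples are independent. Summing total variation over the examples gives $\mathrm{TV}(\mathcal P,\bar{\mathcal P})\le n\|\Lambda\psi\|_1$. By (4) and homogeneity,
$$\langle\psi,h\rangle\le2\alpha\|\psi\|_1+n\|\Lambda\psi\|_1\qquad\text{for all }\psi.$$
The right side is the support function of the compact convex set $\{e+\Lambda^*G:\|e\|_\infty\le2\alpha,\ \|G\|_\infty\le n\}$. So $h$ belongs to this set. ∎

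**Lemma A.3.** *Let $g=\Lambda^*G$ for a one-shot channel $\Lambda$. For any $a\in\mathcal X^k$ and any points $x^{(S)}\in\mathcal X^k$,*
$$\sum_{S\subseteq[k]}\kappa^{-|S|}\,\big(\nabla_Sg(a;x^{(S)})\big)^2\le\|G\|_\infty^2.$$

*Proof.* Draw $Z\sim\Lambda(a)$ and let $\xi_u(v)=Q_u^\omega(Z_u\mid v)/Q_u^\omega(Z_u\mid a_u)-1$. Then $g(x)=\mathbb E[G\prod_u(1+\xi_u(x_u))]$ and $\xi_u(a_u)=0$. Therefore
$$\nabla_Sg(a;x)=\mathbb E\Big[G(Z)\prod_{u\in S}\xi_u(x_u)\Big].\tag{5}$$
Given $\omega$, the $\xi_u$ are independent across $u$, have mean zero, and lie in $[e^{-\epsilon}-1,e^\epsilon-1]$. Their second moments are thus at most $\kappa$. The products $\prod_{u\in S}\xi_u(x_u^{(S)})$ are orthogonal for different $S$, with second moments at most $\kappa^{|S|}$. Apply Bessel's inequality. ∎

*Proof of Theorem 3.2.* Suppose first that $\{\pm h\}$ is trained by one-shot protocols from $(N/\alpha)^C$ examples for every $\alpha\le1/4$. Fix $a$ and $j\ge1$. Apply Lemma A.2 with $\alpha=2^{-j-1}$, and let $g=\Lambda^*G$.

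For $|S|=j$, each value of $\nabla_Sh$ is an even integer, and it differs from $\nabla_Sg$ by at most $2^j\cdot2\alpha=1$. So every active $j$-set of $h$ has a point $x^{(S)}$ with $|\nabla_Sg(a;x^{(S)})|\ge1$. By Lemma A.3, there are at most $\kappa^j(2^{j+1}N)^{2C}$ such sets. Summing over $j$ gives
$$\sum_{S\text{ active at }a}p^{|S|}\le B,\qquad\text{where } p=\frac1{2+2\kappa4^C},\quad B=2(2N)^{2C}.\tag{$*$}$$

Now let the protocols be interactive. Choose $a$, $x$ and $S$ with $|S|=\operatorname{ord}(h)$ and $\nabla_Sh(a;x)\ne0$. Restrict each node $u\in S$ to $\{a_u,x_u\}$, and fix the other nodes at $a$. The restricted function has degree $|S|$. By Lemma A.1, it is trained by one-shot protocols from the same numbers of examples. It therefore satisfies $(*)$ at every point of its cube, and Theorem 3.4 gives $|S|\le A(\epsilon,C)\log N$. ∎

### A.4 Theorem 3.5

*Proof.* Suppose a representation exists. Draw a public seed for each example. Node $u$ reports $\phi_u^\omega(x_u)$ by the 1-bit mechanism, as $z_u$. The score
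$$(y'/\rho)\sum_Sw_S(h,\omega)\prod_{u\in S}(z_u/\rho)$$
is bounded by $W\rho^{-q-1}$, and its mean is within $\eta$ of $\operatorname{cor}_{\mathcal D}(h)$. Maximizing its average trains $\mathcal H$ to accuracy $\eta+W\rho^{-q-1}\sqrt{2\log(2|\mathcal H|)/n}$. With $\eta=\alpha/2$, polynomially many examples suffice.

Conversely, suppose $\mathcal H$ is $C$-trainable by one-shot protocols, and fix $a$. Theorem 3.2 gives $q=\operatorname{ord}(\mathcal H)=O(\log N)$. By $(*)$, each $h$ has at most $m=Bp^{-q}=N^{O(1)}$ active sets at $a$.

Apply Lemma A.2 with $\alpha=\eta/(2^{q+1}m)$ and $n\le(N/\alpha)^C$, and let $g=\Lambda^*G$ approximate $h$. By (1), $h(x)$ is within $\eta$ of $\sum_S\nabla_Sg(a;x)$, where the sum runs over the active sets of $h$.

Equation (5) turns this sum into a product representation. Take $Z\sim\Lambda(a)$ as the seed and $\phi_u=\xi_u/(e^\epsilon-1)$, which does not depend on $h$. Take $w_S=G(Z)(e^\epsilon-1)^{|S|}$ for active $S$, and $w_S=0$ otherwise. The weight is at most $mne^{\epsilon q}=(N/\eta)^{O(1)}$. ∎

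### A.5 Theorem 3.6

*Proof.* For the converse statement, answer each query on fresh examples. Report each factor by the 1-bit mechanism, multiply the rescaled reports, and apply Hoeffding's inequality.

For the first statement, write $\mathcal D[Q]$ for the mean of $Q$ under $\mathcal D$. Let $\mathcal E$ be a known distribution with $|\operatorname{cor}_{\mathcal D}(h)-\operatorname{cor}_{\mathcal E}(h)|>\alpha$ for some $h\in\mathcal H$. We construct a random product query, whose law does not depend on $\mathcal D$, that separates the two.

Let $\mathcal D^T$ be the law of $(x^T,y)$, and let $\gamma=\alpha/(2^qK)$. By (1), some $T$ with $|T|\le q$ has $|\operatorname{cor}_{\mathcal D^T}(h)-\operatorname{cor}_{\mathcal E^T}(h)|>\gamma$. Define
$$\mathcal P_0=\tfrac12(\mathcal E^T+\bar{\mathcal E}^T),\qquad \mathcal P_+=\tfrac12(\mathcal D^T+\bar{\mathcal E}^T),\qquad \mathcal P_-=\bar{\mathcal P}_+.$$
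Use the protocol for accuracy $\gamma/8$, which has $n\le(8N/\gamma)^C$ examples. By (4), $\mathrm{TV}(\mathcal P_+,\mathcal P_-)\ge\gamma/4$. So one of $\mathcal P_\pm$, call it $\mathcal P$, has $\mathrm{TV}(\mathcal P,\mathcal P_0)\ge\gamma/8$.

By (3), the likelihood ratio of a transcript is $\prod_{i\le n}\mathcal P[\ell_{i,\tau}]/\mathcal P_0[\ell_{i,\tau}]$. Here $\ell_{i,\tau}$ is the indicator of a label times one factor for each $u\in T$, scaled to lie in $[e^{-\epsilon},1]$. Under $\mathcal P_0$ the label is uniform, so $\mathcal P_0[\ell_{i,\tau}]\ge e^{-\epsilon q}/2$. Using $(1-\prod_ir_i)_+\le\sum_i|1-r_i|$, we get
$$\gamma/8\le2e^{\epsilon q}\,\mathbb E_{\tau\sim\mathcal P_0}\sum_i\big|\mathcal P[\ell_{i,\tau}]-\mathcal P_0[\ell_{i,\tau}]\big|.$$
Up to flipping labels, $\mathcal P-\mathcal P_0$ equals $\frac12(\mathcal D^T-\mathcal E^T)$.

Now choose $T$ and $i$ uniformly, and simulate $\tau$ under the corresponding $\mathcal P_0$. Let $Q$ be $\ell_{i,\tau}$, with its label flipped with probability $1/2$. Then $Q$ is a $[0,1]$-valued product query of order $q$, and
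$$\mathbb E\,|\mathcal D[Q]-\mathcal E[Q]|\ge\lambda:=\frac{\gamma}{16Kne^{\epsilon q}}.$$
In particular, the difference is at least $\lambda/2$ with probability at least $\lambda/2$.

The learner starts with $\mathcal E$ uniform. In each round it asks $O(\lambda^{-1}\log(N/\lambda\alpha))$ such queries with tolerance $\lambda/8$. If an answer differs from $\mathcal E[Q]$ by at least $\lambda/4$, the learner reweights $\mathcal E$ by $e^{\pm\lambda Q/2}$ in the direction of the difference and starts a new round.

By Hoeffding's lemma, each update lowers $\mathrm{KL}(\mathcal D\|\mathcal E)$ by at least $\lambda^2/16-\lambda^2/32$. The initial divergence is at most $kd+1$, so there are $O(kd/\lambda^2)$ rounds. After a round without an update, the learner returns the best member of $\mathcal H$ for $\mathcal E$. With probability $1-\alpha$, all correlations then agree within $\alpha$. The expected excess error is at most $2\alpha$. Rescaling $\alpha$ and using $q=O(\log N)$ completes the proof. ∎

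### A.6 Theorem 3.7

Put $R=\sqrt{kb}/\epsilon$. Then $1\le R\le k$, $\epsilon^2\le\kappa\le1.1\epsilon^2$, and
$$s_j=\frac bR\sqrt{1+\frac R{\min(j+1,k-j)}}.$$
From here on, $\Lambda$ is randomized response and $\Delta$ is the forward difference.

**Lemma A.4** (after [16]). *If $P$ has degree at most $D$ and $|P|\le M$ on $\{0,\dots,L\}$, then $|\Delta P(i)|\le2DM/\sqrt{(i+1)(L-i)}$ for $0\le i<L$.*

*Proof.* Let $\Gamma$ be the adjacency matrix of the cube $\{0,1\}^L$, and let $V$ be the diagonal matrix with entries $P(|x|)$. The characters are eigenvectors of $\Gamma$ with eigenvalues $L-2|S|$. Multiplication by $V$ changes $|S|$ by at most $D$. So, for unit vectors $u$ and $v$, the function $t\mapsto\langle u,e^{\mathrm it\Gamma}Ve^{-\mathrm it\Gamma}v\rangle$ has frequencies in $[-2D,2D]$ and is bounded by $M$. Bernstein's inequality gives $|\langle u,(\Gamma V-V\Gamma)v\rangle|\le2DM$. For the normalized indicators of levels $i$ and $i+1$, the left side is $|\Delta P(i)|\sqrt{(i+1)(L-i)}$. ∎

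**Lemma A.5.** *If $g=\Lambda^*G$ is permutation-invariant and $\|G\|_\infty\le n$, then $g$ is $O(\|g\|_\infty+1/n)$-smooth.*

*Proof.* By symmetry, it suffices to bound $\Delta g(j)$ when $j+1\le k-j$. Let $L=\lceil R/2\rceil\le R$ and $j_0=\max(0,j-\lfloor L/2\rfloor)$. Then $j_0+L\le k$ and $k-j_0\ge k/2$.

Apply Lemma A.3 at a point with $j_0$ ones, keeping only the $m$-subsets of its zeros. This gives $\binom{k-j_0}m(\Delta^mg(j_0))^2\le\kappa^mn^2$. Put $D=\lceil128b\rceil$. For $D<m\le L$,
$$\binom Lm|\Delta^mg(j_0)|\le n\Big(\frac{eR}m\Big)^m\Big(\frac{2\kappa m}k\Big)^{m/2}\le n\Big(\frac{17b}m\Big)^{m/2}\le ne^{-m}.$$

Consider Newton's formula $g(j_0+i)=\sum_{m\le L}\binom im\Delta^mg(j_0)$ for $0\le i\le L$, and let $P(i)$ be the sum of the terms with $m\le D$. The remainder is $O(1/n)$. Its increments are $O(1/(Ln))$, because $\binom i{m-1}\le\frac mL\binom Lm$ for $i<L$.

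Apply Lemma A.4 to $P$ at $i=j-j_0$, where $L-i\ge L/2$ and $i+1\ge\min(j+1,L/2)$. We obtain
$$|\Delta g(j)|=O\left(\frac{b\,(\|g\|_\infty+1/n)}{\sqrt{R\min(j+1,R)}}\right)=O\big((\|g\|_\infty+1/n)\,s_j\big).\qquad∎$$

*Proof of (a).* Lemmas A.1 and A.2 give $G$ with $\|G\|_\infty\le n$ and $\|\Lambda^*G-f\|_\infty\le2\alpha$. Average $G$ over permutations and apply Lemma A.5. ∎

*Proof of (b).* Let $f_0$ be the $M$-smooth approximation, clipped to $[-1,1]$. We approximate it by a trigonometric polynomial of low frequency. Put $J=k+2R$, $\varphi=\pi(t+R)/J$ and $\varphi_0=\pi R/J\le\pi/3$. The map
$$\vartheta(t)=\arccos(\cos\varphi/\cos\varphi_0)$$
takes $[0,k]$ onto $[0,\pi]$. For $0<t\le k/2$,
$$\vartheta'(t)=\frac\pi J\,\frac{\sin\varphi}{\sqrt{\sin(\varphi-\varphi_0)\sin(\varphi+\varphi_0)}}\ge\frac1J\sqrt{\frac{2\varphi}{\varphi-\varphi_0}}\ge\frac1J\sqrt{1+\frac Rt}.$$
The symmetric bound holds for $t\ge k/2$. Hence $\vartheta(j+1)-\vartheta(j)\ge Rs_j/(Jb)$, and $f_0$ extends to an $(MJb/R)$-Lipschitz function of $\vartheta$.

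Apply Jackson's theorem with $D=\lfloor Jb/(30R)\rfloor$. It gives an algebraic polynomial $P$ of degree at most $D$, bounded by 1 on $[-1,1]$, such that $g(t)=P(\cos\varphi/\cos\varphi_0)$ is within $O(M)$ of $f_0$ on $\{0,\dots,k\}$. By Chebyshev's bound, on the whole real line
$$|g|\le(\sec\varphi_0+\tan\varphi_0)^D\le e^{2\varphi_0D}\le e^{\pi b/15}.$$
The frequencies of $g$ are at most $\Omega=\pi b/(30R)$. So Bernstein's inequality gives $|\Delta^mg|\le\Omega^me^{\pi b/15}$.

Shift and rescale each report to obtain $\hat x_u$ with mean $x_u$. Its variance is $1/\kappa$. Let $\hat g$ be the multilinear extension of $g(|x|)$ evaluated at $\hat x$. Expanding around $x$ shows that $\mathbb E\hat g=g(|x|)$ and
$$\mathbb E\hat g^2=\sum_S\kappa^{-|S|}(\nabla_Sg(x))^2\le\sup_{\mathbb R}|g|^2\,\Big(1+\frac{\Omega^2}\kappa\Big)^k.\tag{6}$$
This is at most $\exp(2\pi b/15+\pi^2b/900)\le\sqrt n$.

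The average of $(y'/\rho)\hat g$ therefore estimates $\operatorname{cor}_{\mathcal D}(f)$ with mean absolute error at most $\eta+O(M)+n^{-1/4}/\rho$. Return $f$ or $-f$ according to its sign. The excess error is at most the estimation error. ∎

### A.7 Corollaries 4.1–4.5

*Proof of Corollary 4.1.* Let $h$ be a nonconstant permutation-invariant classifier, and fix $a=(v,\dots,v)$. Choose $x$ with $h(x)\ne h(a)$ that differs from $a$ on a smallest set $T$, and let $t=|T|$. Then $\nabla_Th(a;x)=h(x)-h(a)\ne0$, so $\operatorname{ord}(h)\ge t$.

Pick $u\in T$ and fix the nodes of $T\setminus\{u\}$ as in $x$. Let the other $m=k-t+1$ nodes range over $\{v,x_u\}$. The result is a nonconstant symmetric function of $m$ bits. It takes one value on at least $(m+1)/2$ levels, so its degree is at least $(m+1)/2$. Thus $\operatorname{ord}(h)\ge\max(t,(k-t)/2)\ge k/3$.

By Theorem 3.2, trainability forces $k=O(\log N)$. In that case $K\le2^k$ and $\rho^{-k}$ are polynomial in $N$, and Theorem 3.6 gives both directions. ∎

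*Proof of Corollary 4.2.* For the lower bounds, we may assume $b=\log n^*\le\epsilon^2k$, since otherwise $b=\Omega(k)$. Let $g$ be the $O(1)$-smooth function from Theorem 3.7(a), which is within $1/2$ of $f$.

In case (a), $g$ jumps by at least 1 at a point $j$ with $\min(j+1,k-j)=t$. By (2), either $b=\Omega(k)$ or $b^{3/2}=\Omega(t\sqrt k)$, and each gives the claim. In case (b) with $\gamma<1/2$ and $k$ large, $g$ changes by at least 1 over $O(k^\gamma)$ steps inside $[k/4,3k/4]$. There $s_j=O(\epsilon\sqrt{b/k})$, so $b=\Omega(k^{1-2\gamma})$.

For the upper bounds, let $b$ be a large constant times the claimed value. If $b\le\epsilon^2k$, then by (2) $f$ is $M$-smooth for as small a constant $M$ as we wish, and Theorem 3.7(b) applies. Otherwise $k=O(b)$, and Proposition 3.1 with $q=k$ applies. In case (b), this argument uses only that $f$ is $k^{-\gamma}$-Lipschitz. ∎

*Proof of Corollary 4.3.* Every such $f$ is $1/(\epsilon\sqrt{kb})$-smooth, and $n^{-1/4}=O(1/\sqrt{kb})$. So Theorem 3.7(b) gives the upper bound.

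For the lower bound, let $w=\lfloor c\sqrt{k/b}/\epsilon\rfloor$ for a small absolute constant $c$. If $C_0$ is large, then $1\le w\le k/8$. Let $f(j)=\operatorname{dist}(j,2w\mathbb Z)/k$, so that $\|f\|_\infty=w/k\ge1/n$.

Suppose accuracy $w/(8k)$ were possible. The function $g$ from Theorem 3.7(a) would change by at least $w/(2k)$ over $w$ steps inside $[k/4,3k/4]$. Its increments there are $O((w/k)\,\epsilon\sqrt{b/k})=O(c/k)$, a contradiction for small $c$. ∎

*Proof of Corollary 4.4.* As in the proof of Theorem 3.2, restrict $h$ to a cube on which it has degree $q=\operatorname{ord}(h)$. Huang's theorem [15] gives a point at which flipping any one of $m\ge\sqrt q$ coordinates changes the value. Fix the other coordinates and call this point $0$.

Lemmas A.1 and A.2 give $g=\Lambda^*G$ within $1/2$ of the restriction, with $\|G\|_\infty\le n$. After averaging over permutations, $|g(1)-g(0)|\ge1$ and $\|g\|_\infty\le3/2$. Either $b>\epsilon^2m$, or Lemma A.5 with $m$ in place of $k$ gives $s_0=\Omega(1)$. In both cases $m=O(b^3)$, so $q=O(b^6)$. ∎

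*Proof of Corollary 4.5.* Let $k$ be large and $m=\exp(ck^{1/3})$ for a small constant $c$. By Lemma A.5 and averaging over permutations, no $G$ with $\|G\|_\infty\le m$ has $\Lambda^*G$ within $1/4$ of the indicator of $0\in\{0,1\}^k$. By convex separation, some $\psi$ with $\|\psi\|_1=1$ satisfies $\psi(0)>1/4+m\|\Lambda\psi\|_1$. In particular, $|\sum_x\psi(x)|\le\|\Lambda\psi\|_1\le1/m$.

Let $\nu_0$ and $\nu_1$ be the normalized positive and negative parts of $\psi$. Then
$$\nu_0(0)\ge1/4,\qquad\nu_1(0)=0,\qquad\|\Lambda(\nu_0-\nu_1)\|_1\le4/m.$$

Let $\mathcal P$ draw a uniform label. If $y=1$, draw the $k$ groups of leaves independently from $\nu_1$. If $y=-1$, draw them from $\nu_0$, conditioned on some group being zero. Then $y=h(x)$ under $\mathcal P$, and $y=-h(x)$ under $\bar{\mathcal P}$.

Lemma A.1 gives $\mathrm{TV}(\mathcal P,\bar{\mathcal P})\le n\big(2k/m+(3/4)^k\big)$. Inequality (4), which uses the protocol's guarantee only for $\mathcal P$ and $\bar{\mathcal P}$, requires this to be at least $1/2$. Hence $n=\exp(\Omega(k^{1/3}))$. ∎
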